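\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Err}{\mathcal{E}_\alpha}
\newcommand{\Sph}{\mathbb{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Exact Bayesian confidence intervals for location parameters\\ from one or more observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One observation from a symmetric location-scale family is enough for a bounded confidence interval for the location. Gerard (2026) found a scale-sign invariant prior whose equal tailed credible interval nearly has this property: for $n=1$ its worst-case error probability is $\alpha+\mathcal{O}(\alpha^2)$. That paper reports that the prior fails for $n\geq2$, and leaves open whether another prior of the same form succeeds. We remove both the remainder and the restriction to $n=1$ by letting the prior depend on $\alpha$ and $n$. We obtain worst-case error exactly $\alpha$ for $n=1$, every symmetric density, and every $\alpha<1/2$; for every $n$, regular symmetric densities, and all small $\alpha$; and for the normal family, every $n\geq2$, and every $\alpha\in(0,1)$. We also show that Gerard's own prior remains asymptotically valid for every fixed $n$, with excess error $\mathcal{O}(\alpha^{1+4/n})$ for smooth densities, and we compute the constant. For $n=1$ this is $\mathcal{O}(\alpha^5)$. In the normal family the rate is sharp and the dependence of an exact prior on $\alpha$ cannot be avoided.
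\end{abstract}

\section{Introduction}

Let $\rho$ be a known symmetric density, such as the standard normal, and let
\begin{align}
X_1,\ldots,X_n\overset{\text{iid}}{\sim}\frac1\sigma\rho\left(\frac{x-\mu}{\sigma}\right),
\end{align}
with $\mu$ and $\sigma$ unknown. Given a guess $A$ fixed in advance, bounded confidence intervals for $\mu$ exist even when $n=1$ \citep{abbott,blachman,portnoy}. \citet{gerard} gave these intervals a Bayesian derivation. Put $\beta=\mu-A$ and $\nu=|\beta|/\sigma$, and consider priors
\begin{align}
\label{eq:gprior}
|\beta|^{-1}\dd\beta\,\pi(\dd\nu).
\end{align}
Theorem 3 of \citet{gerard} takes $n=1$ and lets $\pi$ be the point mass at $\tilde\nu=\arg\max_{\nu>0}\nu\rho(\nu)$. It states that, if $\rho$ is differentiable at $\tilde\nu$, the equal tailed $(1-\alpha)100\%$ credible interval has confidence error $\alpha+\mathcal{O}(\alpha^2)$ as $\alpha\to0$. For the Cauchy family, the remainder is shown there to vanish.

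Can the remainder be removed in other families? It can, if we move the point mass. For $n=1$ we give an explicit location $\nu_\alpha$ at which the worst-case error is exactly $\alpha$. This requires no smoothness, so it includes the uniform family, which \citet{gerard} gives as a counterexample to the construction at $\tilde\nu$.

Is the phenomenon confined to $n=1$? Simulations at the 95\% level led \citet[Section 3.1]{gerard} to conclude that the prior does not extend to $n\geq2$, and the existence of a $\pi$ that does was left open. We show that the asymptotic theorem in fact holds for every fixed $n$, and we find its remainder. We show that a shifted point mass is again exact once $\alpha$ is small. Our main result is that, in the normal family, an exact proper $\pi$ exists for every $n\geq2$ at every level. For $n\geq3$ and $\alpha<1/2$ the prior has precisely the form \eqref{eq:gprior}. In the remaining cases we allow $\pi$ an atom at $\nu=0$.

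The closest general results are those of \citet{muller}, who used a fixed point argument to obtain level-dependent priors with valid coverage on finite parameter spaces, and \citet{duanmu}, who treated compact spaces under continuity conditions on the credible regions. We borrow their fixed point idea. Our parameter space is not compact even after reduction by invariance, and most of our work goes into showing that prior mass does not escape to $\nu=\infty$ or collapse onto $\nu=0$.

Section~\ref{sec:one} sets up the priors and treats $n=1$. Section~\ref{sec:small} treats general $n$ at high confidence levels, and Section~\ref{sec:normal} treats the normal family at all levels. Section~\ref{sec:disc} discusses related work and what remains open. Proofs are in Appendices~\ref{app:proofs} and~\ref{app:normal}.

\section{Exact $n=1$ Bayesian confidence intervals}
\label{sec:one}

\subsection{Invariant priors and their error}

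We describe the priors for general $n$. Let $Y=(X_1-A,\ldots,X_n-A)$. An interval for $\beta$ becomes one for $\mu$ on adding $A$. Given a probability measure $\pi$ on $[0,\infty)$, take independently
\begin{align}
\label{eq:prior}
\nu\sim\pi,\qquad \sigma\sim\sigma^{-1}\dd\sigma,\qquad \varepsilon\sim\text{Uniform}\{-1,1\},\qquad\text{and set }\beta=\varepsilon\nu\sigma .
\end{align}
When $\pi(\{0\})=0$ this is \eqref{eq:gprior}, because $\dd\sigma/\sigma=\dd|\beta|/|\beta|$ at fixed $\nu$. An atom at $\nu=0$ is a prior atom at $\mu=A$.

Let $I_\pi(Y)$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $\beta$. These quantiles are unique when $\rho>0$; otherwise we take the widest choice. Write $\Sph$ for the unit sphere of $\mathbb{R}^n$ and $\dd u$ for its surface measure, which is counting measure when $n=1$.

\begin{lemma}
\label{lem:post}
Suppose $\rho>0$ or $n=1$. Put $u=Y/\|Y\|$ and $r=\varepsilon\|Y\|/\sigma$, so that $\beta=\nu\|Y\|/r$. The posterior of $(\nu,r)$ is
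\begin{align}
\label{eq:post}
\frac{1}{m_\pi(u)}|r|^{n-1}\prod_{i=1}^n\rho(ru_i-\nu)\,\dd r\,\pi(\dd\nu),
\end{align}
where the normalizing constant $m_\pi$ is even and satisfies $\int_\Sph m_\pi(u)\dd u=2$. The error probability $\Pr_{\beta,\sigma}(\beta\notin I_\pi(Y))$ is a function $e_\pi(\nu)$ of $\nu$ alone. If $\pi(\{0\})=0$, then
\begin{align}
\label{eq:avg}
\int e_\pi(\nu)\,\pi(\dd\nu)=\alpha .
\end{align}
\end{lemma}

The worst-case error is $\Err(\pi)=\sup_{\nu\geq0}e_\pi(\nu)$. We call $\pi$ \emph{exact} if $\Err(\pi)=\alpha$. In that case $I_\pi$ has coverage at least $1-\alpha$ at every $(\mu,\sigma)$, and this bound is sharp. By \eqref{eq:avg}, no proper $\pi$ in \eqref{eq:gprior} has a smaller worst-case error, and an exact one must be concentrated where its own error function is largest.

\subsection{Credible intervals: arbitrary symmetric densities}

For $n=1$, \citet{blachman} reduced the error of their intervals to the mass that $\rho$ gives to a range $(x,kx)$, where $k$ depends on the interval and $x$ is proportional to $\nu$. We find the worst such range first, and then place the prior at the point that splits its mass in half.

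\begin{theorem}
\label{thm:one}
Let $n=1$, let $\rho$ be any symmetric density with CDF $F$, and let $0<\alpha<1/2$. There exist $k>1$ and $x_0>0$ such that
\begin{align}
\label{eq:k}
F(kx_0)-F(x_0)=\max_{x>0}\,[F(kx)-F(x)]=\alpha .
\end{align}
Choose $\nu_\alpha$ with $F(\nu_\alpha)=F(x_0)+\alpha/2$. Under $\pi=\delta_{\nu_\alpha}$, the interval with endpoints
\begin{align}
\label{eq:ends}
\frac{Y}{1-kx_0/\nu_\alpha}\qquad\text{and}\qquad\frac{Y}{1-x_0/\nu_\alpha}
\end{align}
is an equal tailed $(1-\alpha)100\%$ credible interval with worst-case error exactly $\alpha$. Also $\Err(\delta_{\nu_\alpha})=\alpha$.
\end{theorem}

\begin{enumerate}[label=\textit{Note \arabic*.},wide=0pt]
\item For the uniform density on $[-1/2,1/2]$ we have $kx_0=1/2$, $x_0=1/2-\alpha$, and $\nu_\alpha=(1-\alpha)/2$. The interval is $|\beta|\leq|Y|(1-\alpha)/\alpha$.
\item When $n=1$ and $\alpha>1/2$, no prior \eqref{eq:gprior} is valid. Indeed, the interval has endpoints $c_1Y$ and $c_2Y$ with $c_1\leq c_2$. Validity at $\beta=0$ forces $c_1\leq0$, and validity as $\nu\to\infty$ forces $c_2\geq1$. The interval then covers whenever $Y/\beta\geq1$, so $e_\pi\leq1/2$, contrary to \eqref{eq:avg}.
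\end{enumerate}

\section{Extensions to $n\geq2$}

\subsection{Credible intervals: symmetric families at high confidence}
\label{sec:small}

With two or more observations the data carry information about $\nu$, and a point mass prior may be badly wrong. For small $\alpha$, however, the interval misses only when $Y/\beta$ is near the origin. The density of $Y/\beta$ at the origin is $[\nu\rho(\nu)]^n$, so $\tilde\nu$ is nearly the worst case for every $n$. To make this precise, let $g(s)=\log[e^s\rho(e^s)]$.

\medskip
\noindent\textbf{Condition A.} The density $\rho$ is symmetric, positive and continuous, and $\rho(x)=\mathcal{O}(|x|^{-n-\eta})$ as $|x|\to\infty$ for some $\eta>0$. The function $g$ has a unique maximizer $\tilde s=\log\tilde\nu$, is twice continuously differentiable near $\tilde s$, and has $\kappa=-g''(\tilde s)>0$.
\medskip

The normal, logistic and Laplace densities satisfy Condition A for all $n$. So does the $t$ density with more than $n-1$ degrees of freedom.

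\begin{theorem}
\label{thm:small}
Fix $n\geq1$ and assume Condition A. There is an $\alpha_0>0$ such that, for every $\alpha<\alpha_0$, some $\nu_\alpha>0$ satisfies $\Err(\delta_{\nu_\alpha})=\alpha$. These points can be chosen so that $\nu_\alpha\to\tilde\nu$ as $\alpha\to0$.
\end{theorem}

The next theorem gives the cost of leaving the point mass at $\tilde\nu$. It also shows that $\delta_{\tilde\nu}$ is the only asymptotically valid choice of $\pi$ that does not depend on $\alpha$.

\begin{theorem}
\label{thm:rate}
Fix $n\geq1$ and assume Condition A.
\begin{enumerate}[label=(\roman*)]
\item As $\alpha\to0$, $\Err(\delta_{\tilde\nu})/\alpha\to1$. Every other fixed probability measure $\pi$ has $\liminf\Err(\pi)/\alpha>1$.
\item If $g$ is three times continuously differentiable near $\tilde s$ and $\gamma=g'''(\tilde s)$, then
\begin{align}
\Err(\delta_{\tilde\nu})=\alpha+\frac{d_n^2}{2n\kappa}\,\alpha^{1+4/n}+o(\alpha^{1+4/n}),
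\end{align}
where, with $m=m_{\delta_{\tilde\nu}}$,
\begin{align}
\label{eq:dn}
d_n=\frac{n\,(n/2)^{2/n}}{2(n+2)[\tilde\nu\rho(\tilde\nu)]^2}\int_\Sph m(u)^{1+2/n}\left[\frac{\kappa+\gamma}{2}-\frac{\kappa}{n+1}\Big(\sum_{i=1}^nu_i\Big)^2\right]\dd u .
\end{align}
In particular, $d_1=\gamma/(24[\tilde\nu\rho(\tilde\nu)]^2)$.
\end{enumerate}
\end{theorem}

\subsection{Credible intervals: normal family at every level}
\label{sec:normal}

Now let $\rho$ be the standard normal density $\phi$, with CDF $\Phi$. Theorem~\ref{thm:rate} shows that an exact prior has to depend on the level.

\begin{corollary}
\label{cor:normal}
In the normal family, for every $n\geq1$ there is a $C_n>0$ with
\[
\Err(\delta_1)=\alpha+C_n\alpha^{1+4/n}+o(\alpha^{1+4/n}),
\]
and $C_1=1/[144\phi(1)^4]\approx2.03$. Every fixed probability measure $\pi$ has $\Err(\pi)>\alpha$ for all sufficiently small $\alpha$.
\end{corollary}
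\begin{proof}
Here $g(s)=s-e^{2s}/2+\text{constant}$, so $\tilde\nu=1$, $\kappa=2$ and $\gamma=-4$. The bracket in \eqref{eq:dn} is therefore negative, and $d_n\neq0$. Apply both parts of Theorem~\ref{thm:rate}.
\end{proof}

For $n=1$, the approximation $\alpha+C_1\alpha^5$ equals $0.1000203$ at $\alpha=0.1$ and $0.0500006$ at $\alpha=0.05$. The numerical values in Table 1 of \citet{gerard} are $0.1000218$ and $0.0500006$. Our results do not conflict with the undercoverage in that paper's simulations for $n\geq2$, which hold $\alpha$ at $0.05$, whereas we let $\alpha\to0$ at fixed $n$.

To reach an arbitrary level, we let $\pi$ have more than one support point. This gives our main theorem.

\begin{theorem}
\label{thm:main}
Let $\rho=\phi$. For every $n\geq2$ and every $\alpha\in(0,1)$ there is a probability measure $\pi$ on $[0,\infty)$ such that the equal tailed credible interval under \eqref{eq:prior} satisfies
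\begin{align}
\min_{\beta\in\mathbb{R},\,\sigma>0}\Pr\nolimits_{\beta,\sigma}\big(\beta\in I_\pi(Y)\big)=1-\alpha .
\end{align}
It can be chosen to have the following further properties.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<1/2$, the support of $\pi$ is bounded and has no accumulation point in $(0,\infty)$. In particular, $\pi$ is discrete.
\item If $\alpha<1/2$ and $n\geq3$, then $\pi(\{0\})=0$, so the prior has the form \eqref{eq:gprior}.
\end{enumerate}
\end{theorem}

The proof starts with priors that are exact when $\nu$ is restricted to a compact range, and lets the range grow. If their mass escaped to infinity, rescaling would produce a limiting problem with a flat prior on the location. In that problem, given the sample variance, the error probability is smaller for smaller $\sigma$. The smallest values of $\sigma$ in the support would then be overcovered, whereas exactness requires error $\alpha$ throughout the support. Separate arguments at $\nu\to\infty$ and $\nu\to0$ give (i) and (ii).

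\begin{enumerate}[label=\textit{Note \arabic*.},wide=0pt,start=3]
\item The interval is the ordinary posterior quantile interval, with no randomization or enlargement. Its posterior probability is exactly $1-\alpha$ unless $\pi(\{0\})>0$ and an endpoint falls at $\beta=0$, in which case it is at least $1-\alpha$.
\end{enumerate}

\section{Discussion}
\label{sec:disc}

We have shown that the credible interval construction of \citet{gerard} can be made exact and is not limited to one observation. For the normal family, this settles the question of a suitable proper prior over $\nu\in[0,\infty)$. Such a prior exists at each level (Theorem~\ref{thm:main}), and no single one serves all levels (Corollary~\ref{cor:normal}).

How do these priors compare with other matching priors? Classical matching is asymptotic in $n$ \citep{welch}. For $n\geq2$, the prior $\sigma^{-1}\dd\mu\,\dd\sigma$ matches exactly at all levels \citep{severini}, and in the normal family it gives the Student interval. That prior is not of the form \eqref{eq:prior}, makes no use of $A$, and has an improper posterior at $n=1$. The intervals also differ in size. The proof of Theorem~\ref{thm:small} gives width $\mathcal{O}(\|Y\|\alpha^{-1/n})$, while the Student width grows like $\alpha^{-1/(n-1)}$. For normal data, \citet{wang} earlier obtained the rate $\alpha^{-1/n}$ by other methods, together with a lower bound of that order.

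Several questions remain. Theorem~\ref{thm:main} proves existence but gives no algorithm, and we have not computed the threshold $\alpha_0$ in Theorem~\ref{thm:small}. We do not know whether the support in Theorem~\ref{thm:main}(i) is always finite, or whether an atom at zero can always be avoided when $n=2$. Finally, Condition A excludes the Cauchy family when $n\geq2$, and our argument at arbitrary levels uses normality.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs for symmetric location-scale families}
\label{app:proofs}

\paragraph{Lemma~\ref{lem:post}}
\begin{proof}
By symmetry of $\rho$, the likelihood is $\|Y\|^{-n}|r|^n\prod_i\rho(ru_i-\nu)$. The prior on $(\varepsilon,\sigma)$ is proportional to $\dd r/|r|$, which gives \eqref{eq:post}. Every nonzero vector has two representations $ru$ with $r\in\mathbb{R}$ and $u\in\Sph$, so polar integration gives $\int m_\pi=2$. In particular the posterior is proper for almost every $u$.

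Expression \eqref{eq:post} is unchanged under $(r,u)\mapsto(-r,-u)$. Hence $m_\pi$ is even and $I_\pi(hY)=hI_\pi(Y)$ for all $h\neq0$. The vector $V=\varepsilon Y/\sigma$ has density $\prod_i\rho(v_i-\nu)$, and $\beta\in I_\pi(Y)$ if and only if $\nu\in I_\pi(V)$. So the error depends only on $\nu$.

Finally, draw $\nu\sim\pi$ and write $V=ru$, with $u$ in a fixed hemisphere and $r\in\mathbb{R}$. Then \eqref{eq:post} is the conditional law of $(\nu,r)$ given $u$, and coverage is the event $\nu/r\in I_\pi(u)$. If $\pi(\{0\})=0$, the conditional law of $\nu/r$ has no atoms, so this event has conditional probability $1-\alpha$.
\end{proof}

\paragraph{Theorem~\ref{thm:one}}
\begin{proof}
Let $G(k)=\sup_{x>0}[F(kx)-F(x)]$. Since $s\mapsto F(e^s)$ is uniformly continuous, $G$ is continuous. Also $G(1)=0$ and $G(k)\to1/2$ as $k\to\infty$, so $G(k)=\alpha$ for some $k>1$. The supremum is attained because $F(kx)-F(x)\to0$ as $x\to0$ and as $x\to\infty$. This proves \eqref{eq:k}, and $x_0<\nu_\alpha<kx_0$.

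Put $t_-=1-kx_0/\nu_\alpha<0$ and $t_+=1-x_0/\nu_\alpha>0$, and let $Z\sim\rho$. By \eqref{eq:post}, the posterior law of $Y/\beta$ is that of $1-Z/\nu_\alpha$. Therefore
\begin{align*}
\Pr(\beta/Y>1/t_+\mid Y)&=F(\nu_\alpha)-F(x_0)=\alpha/2,\\
\Pr(\beta/Y<1/t_-\mid Y)&=F(kx_0)-F(\nu_\alpha)=\alpha/2,
\end{align*}
so the interval \eqref{eq:ends} is equal tailed. It always covers $\beta=0$. For $\nu>0$ it misses exactly when $t_-<Y/\beta<t_+$, and the sampling law of $Y/\beta$ is that of $1-Z/\nu$. The error is thus $F(kx_0\nu/\nu_\alpha)-F(x_0\nu/\nu_\alpha)\leq\alpha$, with equality at $\nu=\nu_\alpha$. The interval $I_\pi$ contains this one, so its error is also at most $\alpha$, with equality at $\nu_\alpha$ by \eqref{eq:avg}.
\end{proof}

\paragraph{Theorem~\ref{thm:small}}
\begin{proof}
\emph{The failure region.} For $\nu>0$, the vector $T=Y/\beta$ has density $p_\nu(t)=\prod_i\nu\rho(\nu(1-t_i))$. When $\|t\|<1$,
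\begin{align}
\label{eq:pg}
p_{e^s}(t)=\exp\sum_{i=1}^n[g(s+x_i)-x_i],\qquad x_i=\log(1-t_i).
\end{align}
For a general $\pi$, put $p_\pi=\int_{\nu>0}p_\nu\,\pi(\dd\nu)$. Substituting $r=\nu q$ in \eqref{eq:post} gives, for $\tau>0$,
\[
\Pr(\beta>\|Y\|/\tau\mid Y)=\frac1{m_\pi(u)}\int_0^\tau q^{n-1}p_\pi(qu)\,\dd q .
\]
The lower tail is the same with $-u$ in place of $u$. So whenever the equation
\begin{align}
\label{eq:tau}
\int_0^{\tau(u)}q^{n-1}p_\pi(qu)\,\dd q=\frac\alpha2m_\pi(u)
\end{align}
is solvable at both $u$ and $-u$, we have $I_\pi(Y)=[-\|Y\|/\tau(-u),\ \|Y\|/\tau(u)]$. This interval contains $0$. By equivariance, it misses $\beta\neq0$ exactly when $1\notin I_\pi(T)$, that is, when $\|T\|<\tau(T/\|T\|)$.

\emph{The error function.} Choose $\delta>0$ so that $g$ is $C^2$ on $[\tilde s-2\delta,\tilde s+2\delta]$ and $g''+n(g')^2<0$ on $J=[\tilde s-\delta,\tilde s+\delta]$. The function $g$ is continuous, tends to $-\infty$ at $\pm\infty$, and has a unique maximizer. We can therefore choose a nondegenerate closed interval $J_0\subset J$ centered at $\tilde s$ with
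\begin{align}
\label{eq:sep}
\min_{J_0}g>\sup_{|s-\tilde s|\geq\delta/2}g(s).
\end{align}
Let $\pi$ be the point mass at $e^{s_0}$, where $s_0\in J_0$. Some coordinate of $u$ has absolute value at least $n^{-1/2}$, so the integrand defining $m_\pi(u)$ is at most a constant times $(1+|r|)^{-1-\eta}$. Hence $m_\pi(u)$ is continuous and bounded as a function of $(s_0,u)$. Also $p_\pi$ is bounded below near the origin, uniformly in $s_0$. For small $\alpha$, it follows that \eqref{eq:tau} has a unique solution, continuous in $(s_0,u)$, and that $\tau=\mathcal{O}(\alpha^{1/n})$ uniformly.

Thus $e_\pi(0)=0$, and for $\nu>0$ the failure region for $T$ is $K=\{qu:0\leq q<\tau(u)\}$. By \eqref{eq:tau}, $\int_Kp_\pi=\alpha$. Let $\E_K$ denote expectation under the density $p_\pi1_K/\alpha$. By \eqref{eq:pg},
\begin{align}
\label{eq:psi}
\psi(s):=\frac{e_\pi(e^s)}{\alpha}=\E_K\exp\sum_{i=1}^n[g(s+x_i)-g(s_0+x_i)],\qquad\psi(s_0)=1 .
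\end{align}
On $K$ the $x_i$ tend to zero uniformly as $\alpha\to0$. So $\psi$ and its first two derivatives converge to those of $\exp\{n[g(s)-g(s_0)]\}$, uniformly over $s\in J$ and $s_0\in J_0$. For small $\alpha$ and all $s_0\in J_0$, the function $\psi$ is therefore strictly concave on $J$. By \eqref{eq:sep} and \eqref{eq:psi}, it is also less than $1$ outside $J$.

\emph{The choice of $s_0$.} The derivative $D(s_0):=\psi'(s_0)=\E_K\sum_ig'(s_0+x_i)$ is continuous in $s_0$ and tends uniformly to $ng'(s_0)$. Since $g'$ has opposite signs at the ends of $J_0$, the function $D$ has a zero $s_\alpha$ for all small $\alpha$, and $s_\alpha\to\tilde s$. With $s_0=s_\alpha$, the global maximum of $\psi$ is $\psi(s_\alpha)=1$. Take $\nu_\alpha=e^{s_\alpha}$.
\end{proof}

\paragraph{Theorem~\ref{thm:rate}}
\begin{proof}
We keep the preceding notation, with $s_0=\tilde s$ and $D=D(\tilde s)$. The maximizer $s^*$ of $\psi$ lies in $J$ and tends to $\tilde s$, and $\psi''=-n\kappa+o(1)$ between these two points. Hence $s^*-\tilde s=D/[n\kappa+o(1)]$, and Taylor expansion about $s^*$ gives
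\begin{align}
\label{eq:max}
\frac{\Err(\delta_{\tilde\nu})}{\alpha}=\psi(s^*)=1+\frac{D^2}{2n\kappa}[1+o(1)].
\end{align}

(i) Since $D\to0$, the first claim follows from \eqref{eq:max}. For $\pi=\delta_0$ the interval is $\{0\}$ and $\Err(\pi)=1$. Consider any remaining $\pi\neq\delta_{\tilde\nu}$. By \eqref{eq:pg}, $p_\nu(t)$ is bounded over $\nu>0$ and $\|t\|\leq1/2$, so $p_\pi$ is continuous at the origin. Moreover $0<p_\pi(0)<p_{\tilde\nu}(0)$. For each $u$ with $m_\pi(u)<\infty$, equation \eqref{eq:tau} is solvable at $\pm u$ for small $\alpha$, and $\tau(u)^n/n\sim\alpha m_\pi(u)/[2p_\pi(0)]$. Write $e_\pi(\tilde\nu)$ in polar coordinates and apply Fatou's lemma to get
\[
\liminf_{\alpha\to0}\frac{e_\pi(\tilde\nu)}{\alpha}\geq\frac{p_{\tilde\nu}(0)}{p_\pi(0)}\int_\Sph\frac{m_\pi(u)}2\,\dd u>1 .
\]

(ii) By \eqref{eq:max}, it suffices to show that $D=d_n\alpha^{2/n}+o(\alpha^{2/n})$. Put $\Sigma=\sum_iu_i$ and $\tau_0=\{n\alpha m(u)/[2p_{\tilde\nu}(0)]\}^{1/n}$. Under $\E_K$, write $t=qu$. Then $u$ has density $m(u)/2$. By \eqref{eq:pg} and $g'(\tilde s)=0$, the conditional density of $q$ is
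\[
n\tau_0^{-n}q^{n-1}[1+\Sigma q+\mathcal{O}(q^2)],\qquad0<q<\tau .
\]
This integrates to one, so $\tau=\tau_0[1-\Sigma\tau_0/(n+1)+\mathcal{O}(\tau_0^2)]$. Consequently, uniformly in $u$,
\[
\E_K[q\mid u]=\frac{n\tau_0}{n+1}-\frac{n\Sigma\tau_0^2}{(n+1)(n+2)}+\mathcal{O}(\tau_0^3),\qquad
\E_K[q^2\mid u]=\frac{n\tau_0^2}{n+2}+\mathcal{O}(\tau_0^3).
\]
Next, $g'(\tilde s+x_i)=\kappa t_i+\frac12(\kappa+\gamma)t_i^2+o(t_i^2)$. Also $\E_K[\Sigma\tau_0]=0$, because $m$ and $\tau_0$ are even in $u$. Hence
\begin{align*}
D&=\kappa\,\E_K[\Sigma q]+\frac{\kappa+\gamma}2\E_K[q^2]+o(\alpha^{2/n})\\
&=\frac n{n+2}\E_K\left[\tau_0^2\left(\frac{\kappa+\gamma}2-\frac{\kappa\Sigma^2}{n+1}\right)\right]+o(\alpha^{2/n}).
\end{align*}
Substituting for $\tau_0$ gives \eqref{eq:dn}. For $n=1$, use $m=1$ and $\Sigma^2=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:normal}

Throughout this appendix $\rho=\phi$, $n\geq2$, and $a=\alpha/2$. We use $\lambda=\sqrt n\,\nu$ as the argument of $\pi$ and $e_\pi$. Let $Z\sim\mathrm{N}(0,1)$ and $W\sim\chi_{n-1}$ be independent, and write $k_ny^{n-2}e^{-y^2/2}$ for the density of $W$.

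\subsection{Coordinates and continuity}

As in the proof of Lemma~\ref{lem:post}, write $V=ru$, taking the hemisphere $\sum_iu_i>0$. Put
\[
c=n^{-1/2}\sum_iu_i,\qquad s=\sqrt{1-c^2},\qquad z=r-c\lambda,\qquad b=\lambda/r .
\]
Since $\sum_i(ru_i-\nu)^2=z^2+\lambda^2s^2$, the density of $(z,c)$ on $\mathbb{R}\times(0,1)$ is
\begin{align}
\label{eq:f}
f_\lambda(z,c)=k_ns^{n-3}|c\lambda+z|^{n-1}\phi(z)e^{-\lambda^2s^2/2}.
\end{align}
By that same proof, the interval covers exactly when $b\in[L(c),U(c)]$. Here $L(c)$ and $U(c)$ are the $a$ and $1-a$ quantiles of the conditional law of $b$ given $c$ when $\lambda\sim\pi$. We call this law the posterior of $b$. If $\pi\neq\delta_0$, it has a positive density on $b\neq0$, and its only possible atom is at $0$.

The density of $(z,\lambda s)$ at $(z,y)$ is $k_ny^{n-2}e^{-y^2/2}\phi(z)\,c^{-1}|c+z/\lambda|^{n-1}$ for $0<y<\lambda$. By Scheff\'e's lemma,
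\begin{align}
\label{eq:tv}
(z,\lambda s)\to(Z,W)\quad\text{in total variation as }\lambda\to\infty .
\end{align}
For $y\geq0$ and $w\geq-y$, define
\[
M(y)=\E|y+Z|^{n-1},\qquad N(y,w)=\int_{-y}^w(y+z)^{n-1}\phi(z)\,\dd z .
\]
The function $M$ is increasing, lies between positive multiples of $(1+y)^{n-1}$, and satisfies $M(y)\sim y^{n-1}$ as $y\to\infty$. We have $0\leq N(y,w)\leq M(y)$ and $N(y,0)\leq M(y)/2$. As $y\to\infty$, $N(y,w)/M(y)\to\Phi(w)$ uniformly for bounded $w$.

When the true $\lambda$ is positive, put $x=z/\lambda$, so that $b=1/(c+x)$. For $x>-c$, the posterior probability of exceeding this value of $b$ is
\begin{align}
\label{eq:P}
P_\pi(x,s)=\frac{\int N(c\lambda',\lambda'x)\,e^{-\lambda'^2s^2/2}\,\pi(\dd\lambda')}{\int M(c\lambda')\,e^{-\lambda'^2s^2/2}\,\pi(\dd\lambda')}.
\end{align}
For such $x$, the interval misses exactly when $P_\pi(x,s)\notin[a,1-a]$.

\begin{lemma}
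\label{lem:cont}
If $\pi_j\to\pi$ weakly on $[0,\infty)$ and $\lambda_j\to\lambda\in(0,\infty)$, then $e_{\pi_j}(\lambda_j)\to e_\pi(\lambda)$. Also $e_\pi(0)\leq\liminf_{\lambda\downarrow0}e_\pi(\lambda)$.
\end{lemma}
\begin{proof}
Fix $c<1$ and a bounded continuous function $h$. The map $\lambda\mapsto\int h(\lambda/r)f_\lambda(r-c\lambda,c)\dd r$ is continuous on $[0,\infty)$. It is bounded because $M(c\lambda)e^{-\lambda^2s^2/2}$ is. Hence the posteriors of $b$ converge weakly. The limit has unique quantiles, even if $\pi=\delta_0$, so the endpoints converge.

For almost every $(r,c)$, the number $\lambda/r$ is not an endpoint of the limiting interval. The failure indicators therefore converge almost everywhere, while the densities of $(r,c)$ converge in $L^1$. This proves the first claim. If $0\notin[L(c),U(c)]$, then $\lambda/r\notin[L(c),U(c)]$ for all small $\lambda$, so Fatou's lemma proves the second.
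\end{proof}

\subsection{Existence}

The next lemma adapts the fixed point idea of \citet{muller} and \citet{duanmu}.

\begin{lemma}
\label{lem:fixed}
For each $j\geq2$ there is a probability measure $\pi_j$ on $[1/j,j]$ such that $e_{\pi_j}\leq\alpha$ on $[1/j,j]$, with equality on the support of $\pi_j$.
\end{lemma}
\begin{proof}
The theorem of \citet{glicksberg} says that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. Apply it to the probability measures on $[1/j,j]$, with the weak topology, and the correspondence
\[
\pi\mapsto\Big\{\pi':\int e_\pi\,\dd\pi'=\max_{[1/j,j]}e_\pi\Big\}.
\]
Lemma~\ref{lem:cont} supplies the hypotheses. At a fixed point the maximum equals $\alpha$ by \eqref{eq:avg}. By continuity it is attained throughout the support.
\end{proof}

Let $Q_j$ be the probability measure proportional to $M(\lambda)\pi_j(\dd\lambda)$.

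\begin{lemma}
\label{lem:escape}
No subsequence of $(Q_j)$ converges vaguely to zero on $[0,\infty)$.
\end{lemma}
\begin{proof}
Suppose that, along a subsequence, $Q_j([0,R])\to0$ for every $R$. Let $\Lambda_j$ be the largest support point of $\pi_j$, so that $\Lambda_j\to\infty$. Pass to a further subsequence along which the law of $\lambda/\Lambda_j$ under $Q_j$ converges to a probability measure $H$ on $[0,1]$. For $v>0$, let $H_v$ be the probability measure proportional to $e^{-t^2v^2/2}H(\dd t)$.

\emph{The limiting interval.} Fix $\xi\in\mathbb{R}$ and $v>0$, and put $x=\xi/\Lambda_j$ and $s=v/\Lambda_j$ in \eqref{eq:P}. Then $c\to1$, and $x>-c$ for large $j$. Write both integrals with respect to $Q_j$. The ratios $M(c\lambda')/M(\lambda')$ and $N(c\lambda',\lambda'x)/M(\lambda')$ lie in $[0,1]$. Their differences from $1$ and from $\Phi(\xi\lambda'/\Lambda_j)$, respectively, tend to zero in $Q_j$-probability. Thus
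\begin{align}
\label{eq:G}
P_{\pi_j}(\xi/\Lambda_j,v/\Lambda_j)\to G_v(\xi):=\int\Phi(t\xi)\,H_v(\dd t).
\end{align}
We have $G_v(-\xi)=1-G_v(\xi)$. The function $G_v$ is strictly increasing unless $H=\delta_0$, in which case it equals $1/2$. Let $d(v)>0$ solve $G_v(d(v))=1-a$, and put $d(v)=\infty$ if there is no solution. Then $G_v(\xi)\in(a,1-a)$ for $|\xi|<d(v)$, and $G_v(\xi)\notin[a,1-a]$ for $|\xi|>d(v)$.

\emph{The limiting error.} Let the true parameter be $\Lambda_jt_j$, where $t_j\to t\in(0,1]$. By \eqref{eq:tv}, $(\Lambda_jx,\Lambda_js)\to(Z/t,W/t)$ in total variation. With \eqref{eq:G}, this gives
\begin{align}
\label{eq:einf}
e_{\pi_j}(\Lambda_jt_j)\to e_\infty(t):=\int_0^\infty2\Phi(-t\,d(v))\,k_nt^{n-1}v^{n-2}e^{-t^2v^2/2}\,\dd v .
\end{align}
By Lemma~\ref{lem:fixed}, $e_\infty\leq\alpha$ on $(0,1]$ and $e_\infty(1)=\alpha$. Each support point of $H$ is a limit of rescaled support points of $\pi_j$, so also
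\begin{align}
\label{eq:supp}
e_\infty(t)=\alpha\quad\text{for every }t>0\text{ in the support of }H .
\end{align}

\emph{The contradiction.} If $H=\delta_0$, then $d\equiv\infty$ and $e_\infty(1)=0$, which is impossible. If $H=\delta_{t_0}$ with $t_0>0$, then $e_\infty(t)=2\Phi(t\,\Phi^{-1}(a)/t_0)$. This exceeds $\alpha$ for $t<t_0$, which is also impossible.

Otherwise, choose $t_*\in(0,1)$ so that $H$ gives positive mass to both $[0,t_*]$ and $(t_*,1]$. If $d(v)<\infty$, the function $t\mapsto2\Phi(-t\,d(v))$ is strictly decreasing and has $H_v$-mean $\alpha$. If $d(v)=\infty$, it vanishes on $(t_*,1]$. In both cases,
\[
\int_{(t_*,1]}[2\Phi(-t\,d(v))-\alpha]\,e^{-t^2v^2/2}\,H(\dd t)<0 .
\]
Multiply by $k_nv^{n-2}$ and integrate over $v$. By \eqref{eq:einf} and Fubini's theorem,
\[
\int_{(t_*,1]}[e_\infty(t)-\alpha]\,t^{1-n}\,H(\dd t)<0,
\]
contradicting \eqref{eq:supp}.
\end{proof}

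By Helly's selection theorem, a subsequence of $(Q_j)$ converges vaguely to a finite measure $Q$. Lemma~\ref{lem:escape} shows that $Q\neq0$. Since $n\geq2$, the function $1/M$ is positive, continuous, and vanishes at infinity. Along this subsequence, $\pi_j$ therefore converges weakly to the probability measure $\pi$ proportional to $Q(\dd\lambda)/M(\lambda)$. Lemmas~\ref{lem:cont} and~\ref{lem:fixed} give
\begin{align}
\label{eq:limit}
\int M\,\dd\pi<\infty,\qquad e_\pi\leq\alpha\ \text{ on }[0,\infty),\qquad e_\pi=\alpha\ \text{ on }\operatorname{supp}(\pi)\setminus\{0\}.
\end{align}
We cannot have $\pi=\delta_0$, since that prior has error $1$ at every $\lambda>0$. So the value $\alpha$ is attained. This proves the first assertion of Theorem~\ref{thm:main}. The next two lemmas show that this $\pi$ has properties (i) and (ii).

\subsection{The support of the prior}

\begin{lemma}
\label{lem:support}
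If $\alpha<1/2$, the support of $\pi$ is bounded and has no accumulation point in $(0,\infty)$.
\end{lemma}
\begin{proof}
We first show that $e_\pi(\lambda)\to0$ as $\lambda\to\infty$. Since $\int M\dd\pi<\infty$, dominated convergence shows that $P_\pi$ is continuous at $(0,0)$. Its value there, $P_*$, is at most $1/2$. By \eqref{eq:tv}, $(x,s)\to(0,0)$ in probability. So $e_\pi(\lambda)\to0$ if $P_*>a$. If $P_*<a$, then $e_\pi(\lambda)\to1$, contrary to \eqref{eq:limit}. It remains to exclude $P_*=a$.

Suppose $P_*=a$. The difference $P_\pi(x,s)-a$ has the sign of
\[
\Psi(x,s)=\int[N(c\lambda,\lambda x)-aM(c\lambda)]\,e^{-\lambda^2s^2/2}\,\pi(\dd\lambda).
\]
Let $\Delta(y)=N(y,0)-aM(y)$, so that $\int\Delta\,\dd\pi=0$. Because $N(y,0)/M(y)\to1/2>a$, we have $\Delta\geq0$ outside a bounded set. Differentiating under the integral gives $|\Delta'(y)|\leq K_1(1+y)^{n-2}$, where the $K_i$ denote positive constants. As $1-c\leq s^2$, it follows that $|\Delta(c\lambda)-\Delta(\lambda)|\leq K_2s^2M(\lambda)$. Thus
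\[
\Psi(0,s)\leq K_2s^2\int M\,\dd\pi+\int\Delta(\lambda)\big(e^{-\lambda^2s^2/2}-1\big)\pi(\dd\lambda)\leq K_3s^2 ,
\]
since the last integrand is positive only on a bounded set, where it is $\mathcal{O}(s^2)$. For $x<0$ with $|x|$ and $s$ small,
\[
\Psi(0,s)-\Psi(x,s)=\int\left[\int_{\lambda x}^0(c\lambda+z)^{n-1}\phi(z)\,\dd z\right]e^{-\lambda^2s^2/2}\,\pi(\dd\lambda)\geq K_4|x| .
\]
Here we restricted the outer integral to a compact subset of $(0,\infty)$ of positive mass. Near $(0,0)$, the interval therefore misses whenever $x<-(K_3/K_4)s^2$. As the true $\lambda\to\infty$, \eqref{eq:tv} gives $\lambda x\to Z$ and $\lambda s^2\to0$ in distribution. Hence $\liminf e_\pi(\lambda)\geq1/2>\alpha$, contrary to \eqref{eq:limit}.

So $e_\pi(\lambda)\to0$, and the support is bounded by \eqref{eq:limit}. In the coordinates $(x,c)$, the failure region $\mathcal{F}$ does not depend on the true $\lambda>0$. By \eqref{eq:f},
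\[
e_\pi(\lambda)=k_n\phi(0)\,\lambda^n\iint_{\mathcal{F}}s^{n-3}|c+x|^{n-1}e^{-\lambda^2(x^2+s^2)/2}\,\dd x\,\dd c .
\]
The integral is a Laplace transform in $\lambda^2$ that is finite for all $\lambda>0$. Thus $e_\pi$ is real analytic on $(0,\infty)$. It is not identically $\alpha$, so the set $\{e_\pi=\alpha\}$ has no accumulation point there.
\end{proof}

\begin{lemma}
\label{lem:atom}
If $\alpha<1/2$ and $n\geq3$, then $\pi(\{0\})=0$.
\end{lemma}
\begin{proof}
Suppose $w=\pi(\{0\})>0$, and recall that $w<1$. With $R\sim\chi_n$, define for all real $c$
\[
B(c)=\frac1{2w}\int_{\lambda>0}e^{-\lambda^2/2}\,\E[e^{\lambda Rc}]\,\pi(\dd\lambda),\qquad\theta(c)=a+aB(c)-(1-a)B(-c).
\]
These are finite by Lemma~\ref{lem:support}. We can write $B(c)=\int e^{yc}\omega(\dd y)$ for a nonzero positive measure $\omega$ on $(0,\infty)$. So $\theta$ is a continuous increasing bijection of $\mathbb{R}$.

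\emph{Two consequences of exactness.} By \eqref{eq:f}, the posterior probabilities of $b<0$, $b=0$ and $b>0$ are in the ratio $B(-c):1:B(c)$. Writing $P_0=\Pr(b=0\mid c)$, we get
\[
\Pr(b<0\mid c)=a-P_0\theta(c),\qquad\Pr(b>0\mid c)=a-P_0\theta(-c).
\]
Thus $L(c)$ is negative, zero, or positive according as $\theta(c)<0$, $0\leq\theta(c)\leq1$, or $\theta(c)>1$. The same holds for $-U(c)$ and $\theta(-c)$. Let $\bar\theta=\min\{1,\max\{0,\theta\}\}$. In each of the three cases,
\[
\Pr(b<L(c),\,\lambda>0\mid c)=a-P_0\bar\theta(c),\qquad\Pr(b>U(c),\,\lambda>0\mid c)=a-P_0\bar\theta(-c).
\]
Let $C$ have density $\ell(c)\propto(1-c^2)^{(n-3)/2}$ on $(-1,1)$, extended by zero. Then $|C|$ has the law of $c$ at $\lambda=0$. Add the two identities and average over $c$. By \eqref{eq:limit}, this gives $\alpha(1-w)=\alpha-2w\,\E\bar\theta(C)$, so
\begin{align}
\label{eq:first}
\E\bar\theta(C)=a .
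\end{align}
Now let the true $\lambda$ decrease to $0$. In the limit $r$ is symmetric and independent of $c$, so an endpoint at zero excludes $\lambda/r$ with probability $1/2$. Therefore
\begin{align}
\label{eq:second}
\tfrac12\Pr(0\leq\theta(C)\leq1)+\Pr(\theta(C)>1)=\tfrac12\lim_{\lambda\downarrow0}e_\pi(\lambda)\leq a .
\end{align}
Let $c_0<c_*<c_1$ be the points where $\theta$ equals $0$, $1/2$ and $1$. By \eqref{eq:first}, $c_0<1$. By \eqref{eq:second}, $\Pr(C\geq c_0)\leq\alpha<1/2$, so $c_0>0$. Subtracting \eqref{eq:first} from \eqref{eq:second} gives
\begin{align}
\label{eq:contra}
\int_{c_0}^{c_1}\big[\tfrac12-\theta(c)\big]\ell(c)\,\dd c\leq0 .
\end{align}

\emph{The reverse inequality.} If $c_*\geq1$, the integrand in \eqref{eq:contra} is positive on $(c_0,1)$ and zero beyond, a contradiction. So $c_*<1$ and $\ell(c_*)>0$. Since $n\geq3$, $\ell$ is nonincreasing on $[0,\infty)$. The integral in \eqref{eq:contra} is thus at least $\ell(c_*)\int_{c_0}^{c_1}[\frac12-\theta(c)]\dd c$. It suffices to show that the average of $\theta$ over $[c_0,c_1]$ is less than $1/2$.

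Put $\bar c=(c_0+c_1)/2>0$ and $h=(c_1-c_0)/2$, and define
\[
\zeta(y)=\big[ae^{y\bar c}-(1-a)e^{-y\bar c}\big]\cosh(yh).
\]
The identity $[\theta(c_0)+\theta(c_1)]/2=1/2$ says that $\int\zeta\,\dd\omega=1/2-a>0$. The function $\zeta$ is negative below $y_*=\log[(1-a)/a]/(2\bar c)>0$ and positive above it. The function $\tanh(yh)/(yh)$ is decreasing in $y>0$ and less than $1$. Hence
\[
\frac1{2h}\int_{c_0}^{c_1}\theta(c)\,\dd c=a+\int\zeta(y)\frac{\tanh(yh)}{yh}\,\omega(\dd y)\leq a+\frac{\tanh(y_*h)}{y_*h}\left(\frac12-a\right)<\frac12 .
\]
This contradicts \eqref{eq:contra}, which proves the lemma and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
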